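\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{^{\mathrm T}}

\title{Sliced Wasserstein Distances on Manifold Data:\\ Sharp Thresholds for the Projection Dimension}
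\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sliced and projection robust Wasserstein distances compare distributions on $\R^D$ through $k$-dimensional linear projections. For $k<D$ they can be smaller than the Wasserstein distance by an arbitrarily large factor. We determine how large $k$ must be to rule this out when the data lie on an unknown $d$-dimensional manifold.
When both distributions lie on the manifold, the threshold for the $1$-Wasserstein distance is $k=d$, although no projection of this rank is injective on a closed manifold.
When only one of them does, as in generative modeling, the threshold is $k=d+1$.
For the $p$-Wasserstein distance with $p>1$ it is $k=2d+1$.
After the natural normalization, the constants do not depend on $D$.
As consequences, the sharp exponent $1/D$ relating the usual sliced distance to the Wasserstein distance improves to $1/d$, and minimum sliced distance estimators satisfy a Wasserstein oracle inequality at the intrinsic rate.

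\medskip\noindent\textit{Keywords:} Sliced Wasserstein distance, Random projections, Intrinsic dimension
\end{abstract}

\section{Introduction}

Measuring the discrepancy between two distributions is a basic step in many learning tasks, and the Wasserstein distance $W_p$ is a standard choice. In high dimensions it is often replaced by a distance between low-dimensional projections. Averaging over projections gives the \emph{sliced} distance~\cite{RPDB}, and maximizing gives the \emph{projection robust} distance~\cite{PC,NR}. Projections of this kind are used to train generative models~\cite{DZS,NBC} and to build two-sample tests~\cite{WGX}.

How much the replacement loses is a long-standing question. One would like the projected distance to be equivalent to $W_p$ up to a constant factor, so that any guarantee for one holds for the other. On $\R^D$ this is false~\cite{BG,KT}. For distributions on the unit ball, Bonnotte~\cite{Bon} bounded $W_1$ by the sliced distance raised to the power $1/(D+1)$. Carlier, Figalli, M\'erigot and Wang~\cite{CFMW} improved the exponent to $1/D$ and showed that it is sharp. When $D$ is the number of pixels in an image, such a bound carries almost no information.

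Real data are commonly modeled as lying on a manifold of dimension $d\ll D$. If the manifold is a linear subspace, the problem reduces to one in $\R^d$~\cite{TBSHK}. A curved manifold is different. A projection to $\R^d$ folds it, so that distant regions overlap and their discrepancies can cancel. Whitney's embedding theorem avoids overlaps, but it needs $2d+1$ dimensions. To our knowledge, it has remained open whether equivalence survives below this dimension, and whether $d$ can replace $D$ in the comparison exponent.

In this work we answer both questions and find the exact thresholds.

\subsection{Summary of main results}

Let $\M\subset\R^D$ be a compact $d$-dimensional manifold. Write $\sS_{p,k}$ and $\sP_{p,k}$ for the sliced and projection robust distances with $k$-dimensional projections. Neither uses any knowledge of $\M$. A random projection of fixed rank shrinks lengths by a factor of order $\sqrt D$, so we compare $W_p$ with $\sqrt D\,\sS_{p,k}$. Table~\ref{tab} gives the smallest $k$ for which the two are equivalent for every $\M$.

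\begin{table}[ht]
\centering\footnotesize
\caption{Thresholds for equivalence with the Wasserstein distance}\label{tab}
\begin{tabular}{llcll}
\toprule
Cost & Distributions on $\M$ & Threshold & Smaller $k$ fails on & Result\\
\midrule
$p=1$ & Both & $d$ & every $d$-manifold & Theorem~\ref{thm:both}\\
$p=1$ & One & $d+1$ & the sphere & Theorem~\ref{thm:one}\\
$1<p<\infty$ & One or both & $2d+1$ & two linked spheres & Theorem~\ref{thm:p}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Both Distributions on the Manifold}
Our main result is that folding costs only a constant factor.

\begin{theorem*}[Informal version of Theorem~\ref{thm:both}]
For all distributions $\mu,\nu$ on $\M$,
\[
W_1(\mu,\nu)\asymp\sqrt D\,\sS_{1,d}(\mu,\nu)\asymp\sP_{1,d}(\mu,\nu).
\]
For fixed $d$, the constants are polynomial in the volume and inverse reach of $\M$, and do not depend on $D$. Neither distance is equivalent to $W_1$ when $k<d$.
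\end{theorem*}

No density is assumed, so the result covers empirical distributions of any size. It also carries Euclidean comparison inequalities over to manifolds. In particular, $W_1\lesssim(\sqrt D\,\sS_{1,1})^{1/d}$.

\paragraph{One Distribution on the Manifold}
A generative model need not put its mass on $\M$. One extra dimension is necessary and sufficient to handle this case. It follows that minimizing $\sS_{1,d+1}$ over any model class minimizes $W_1$ up to a constant factor.

\paragraph{Higher-Order Costs and Fixed Projections}
For $p>1$, a single crossing in every projection can destroy equivalence, and Whitney's dimension is needed. For $p=1$, we also show that a logarithmic number of fixed $(d+1)$-dimensional projections works for all pairs of distributions on $\M$ at once.

\subsection{Related work}

Besides the bounds in~\cite{Bon,CFMW}, Bobkov and G\"otze~\cite{BoG} proved the exponent $2/(D+2)$ for the max-sliced distance $\sP_{1,1}$. Linear comparisons are known under special structure. Examples are distributions on a common subspace~\cite{TBSHK} and distributions that differ only along a subspace~\cite{NR}. Park and Slep\v{c}ev~\cite{PS} and Niles-Weed and Shkrob~\cite{NS} obtain linear bounds when one distribution is discrete and the other is suitably close to it. These results do not cover arbitrary distributions on a curved manifold.

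Generic projections embed a $d$-manifold when $k>2d$~\cite{SYC}, and random ones are nearly isometric for larger $k$~\cite{BW}. The positive half of Theorem~\ref{thm:p} is a quantitative form of this classical argument. For $k>d$, generic projections are injective outside a null set~\cite{BGS}, and Indyk and Naor~\cite{IN} showed that random projections preserve the distance from a point to a low-dimensional set. Section~\ref{sec:secant} uses the counting argument behind these results. That argument gives nothing at $k=d$, where overlaps have positive measure.

We split functions by a partition of unity and treat each piece in $d$ coordinates. Chen et al.~\cite{CJLZ} use this device for network approximation, and Wang et al.~\cite{WCZLX} use it to build a chart-wise Wasserstein statistic. Both first isolate a chart by a nonlinear operation, which a linear projection cannot do. Our new step, Lemma~\ref{lem:chart}, shows that the interference from the other charts becomes smooth after averaging over projections. Its computation is an instance of the Kac--Rice formula~\cite{AW}. Absorbing a smoothing remainder is the usual parametrix argument of integral geometry.

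\subsection{Roadmap and notations}

Section~\ref{sec:prelim} collects definitions and Section~\ref{sec:main} states the results. Sections~\ref{sec:both}--\ref{sec:cor} contain the proofs, and Section~\ref{sec:end} concludes.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B(x,r)$ for an open ball. The Lipschitz constant of $f$ is $\Lip(f)$. The covering number $\cN(T,t)$ is the least number of closed balls of radius $t$ that cover $T$. The pushforward of $\mu$ by a matrix $A$ is $A\mu$. Positive constants such as $C_d$ and $c_d$ depend only on their subscripts and may change from line to line. Projection dimensions are always at most $D$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Manifolds and atlases}

\begin{definition}[$(J,\rho)$-Atlas]\label{def:atlas}
Let $\M\subset\R^D$ be compact and $\rho\in(0,1]$. A $d$-dimensional $(J,\rho)$-atlas consists of maps
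\[
\Phi_\alpha(u)=z_\alpha+E_\alpha u+\psi_\alpha(u),\qquad u\in\R^d,\quad\alpha=1,\dots,J,
\]
where $z_\alpha\in\M$, the matrix $E_\alpha\in\R^{D\times d}$ has orthonormal columns, and:
\begin{enumerate}
\item[(I)] $\psi_\alpha$ is $C^1$ with values orthogonal to the range of $E_\alpha$, and $\psi_\alpha(0)=0$, $\|\nabla\psi_\alpha\|\le1$, $\Lip(\nabla\psi_\alpha)\le1/\rho$;
\item[(II)] the balls $B(z_\alpha,\rho)$ cover $\M$;
\item[(III)] $\M\cap B(z_\alpha,5\rho)\subset\Phi_\alpha(\R^d)$.
\end{enumerate}
\end{definition}

A compact $C^2$ submanifold without boundary, with volume $V$ and reach at least $\tau\in(0,1)$, has such an atlas with $\rho=c_d\tau$ and $J\le C_dV/\tau^d$. To see this, take the local graphs and the net of~\cite[Claim~1 and Corollary~6]{FMN}, and multiply each graph function by a smooth cutoff. We do not require $\M$ to be connected. The definition gives
\begin{equation}\label{eq:basic}
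|u-u'|\le|\Phi_\alpha(u)-\Phi_\alpha(u')|\le\sqrt2\,|u-u'|,\qquad \cN(\M,t\rho)\le C_dJt^{-d}\quad(0<t\le1).
\end{equation}

\begin{lemma}[Partition of Unity]\label{lem:pou}
Suppose the balls $B(x_a,r)$, $a=1,\dots,L$, cover $\M$. Then there are $(2/r)$-Lipschitz functions $\chi_a:\R^D\to[0,1]$ that vanish outside $B(x_a,2r)$ and sum to $1$ on $\M$.
\end{lemma}
\begin{proof}
Let $\theta_a(x)=\min\{1,(2-|x-x_a|/r)_+\}$ and $\chi_a=\max_{b\le a}\theta_b-\max_{b<a}\theta_b$, where an empty maximum is $0$.
\end{proof}

\subsection{Projected distances between distributions}

For $1\le p<\infty$, $W_p(\mu,\nu)$ is the infimum of $(\E|X-Y|^p)^{1/p}$ over couplings of $\mu$ and $\nu$. By Kantorovich duality, $W_1(\mu,\nu)$ is the maximum of $\int f\dd(\mu-\nu)$ over $1$-Lipschitz $f$.

\begin{definition}[Projected Distances]
Let $U$ be uniform on the $k\times D$ matrices with orthonormal rows. Let $G$ be a $k\times D$ \emph{Gaussian matrix}, meaning that its entries are independent $N(0,1)$ variables. Define
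\begin{gather*}
\sS_{p,k}(\mu,\nu)=\big(\E\, W_p^p(U\mu,U\nu)\big)^{1/p},\qquad
\sP_{p,k}(\mu,\nu)=\sup_UW_p(U\mu,U\nu),\\
\sG_{p,k}(\mu,\nu)=\big(\E\, W_p^p(G\mu,G\nu)\big)^{1/p}.
\end{gather*}
\end{definition}

\begin{proposition}\label{prop:basic}
The three distances satisfy the triangle inequality and are nondecreasing in $k$. Moreover,
\[
\sS_{p,k}\le\sP_{p,k}\le W_p,\qquad \sG_{p,k}\le C_p\sqrt D\,\sS_{p,k}\le C_p'\sqrt k\,W_p .
\]
\end{proposition}
\begin{proof}
The triangle inequality is inherited from $W_p$. Monotonicity and the first chain hold because orthogonal projections are $1$-Lipschitz. Next, $G=(GG\T)^{1/2}U$ with $U$ uniform and independent of $GG\T$, and $(\E\|G\|^p)^{1/p}\le C_p\sqrt D$. For the last bound, project an optimal coupling and use $(\E|Uv|^p)^{1/p}\le C_p\sqrt{k/D}\,|v|$.
\end{proof}

We also use the following consequence of Dudley's entropy bound, applied to each row, and of Gaussian concentration~\cite[Chapters~2 and~5]{Wai}.

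\begin{lemma}[Gaussian Suprema]\label{lem:dudley}
Let $T\subset\R^D$ consist of vectors of norm at most $R$. Suppose $\cN(T,tR)\le\Lambda t^{-q}$ for $0<t\le1$, where $\Lambda\ge2$. For a Gaussian matrix $G$ with $k$ rows, $Z=\sup_{v\in T}|Gv|$ satisfies
\[
\E Z\le C_{k,q}R\sqrt{\log\Lambda},\qquad \Pr\{Z>\E Z+sR\}\le e^{-s^2/2}\quad(s>0).
\]
\end{lemma}

\section{Main results}\label{sec:main}

\begin{assumption}\label{ass}
The set $\M$ is a compact subset of the closed unit ball of $\R^D$ and has a $d$-dimensional $(J,\rho)$-atlas. We write $\kappa=J/\rho\ge1$.
\end{assumption}

We state the upper bounds for $\sG_{p,k}$. By Proposition~\ref{prop:basic}, each also holds with $\sqrt D\,\sS_{p,k}$ in its place, and the reverse inequality holds with a constant depending only on $k$ and $p$. We state the negative results for $\sP_{p,k}$, so they apply to all three distances.

\subsection{Both distributions on the manifold}

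\begin{theorem}[Threshold $d$]\label{thm:both}
Under Assumption~\ref{ass}, it holds that:
\begin{itemize}
\item \emph{Sufficiency:} For all distributions $\mu,\nu$ on $\M$,
\[
W_1(\mu,\nu)\le C_d\kappa^{2d+4}\,\sG_{1,d}(\mu,\nu),\qquad W_1(\mu,\nu)\le C_d\kappa^{2d+5}\,\sP_{1,d}(\mu,\nu).
\]
\item \emph{Necessity:} Suppose $\M$ contains the image of an open cube under some $\Phi_\alpha$, as every $d$-dimensional submanifold does. If $1\le k<d$, then $\inf\sP_{1,k}(\mu,\nu)/W_1(\mu,\nu)=0$, where the infimum is over $\mu\ne\nu$ on $\M$.
\end{itemize}
\end{theorem}

The proof is given in Section~\ref{sec:both}.

\begin{remark}[Size of the Constant]
Polynomial growth in $J$ cannot be avoided in the first bound. Let $\M$ consist of the $2n$ standard basis vectors of $\R^{2n}$, with $J=2n$ and $\rho=1/4$. Let $\mu,\nu$ be uniform on its two halves, so that $W_1=\sqrt2$. Then $G\mu$ and $G\nu$ are empirical distributions of two independent Gaussian samples. Hence $\sG_{1,d}=O(J^{-1/d})$ for $d\ge3$~\cite{FG}.
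\end{remark}

\subsection{One distribution on the manifold}

\begin{theorem}[Threshold $d+1$]\label{thm:one}
It holds that:
\begin{itemize}
\item \emph{Sufficiency:} Under Assumption~\ref{ass}, for every $\mu$ on $\M$ and every $\nu$ on $\R^D$ with a finite first moment,
\[
W_1(\mu,\nu)\le C_d\kappa^{2d+6}\,\sG_{1,d+1}(\mu,\nu).
\]
\item \emph{Necessity:} If $\mu$ is uniform on the unit sphere of $\R^{d+1}$, then $\inf_{\nu\ne\mu}\sP_{1,d}(\mu,\nu)/W_1(\mu,\nu)=0$.
\end{itemize}
\end{theorem}

The proof is given in Section~\ref{sec:secant}. The two theorems have the following consequences, which are proved in Section~\ref{sec:cor}. In both, Assumption~\ref{ass} holds and $C$ depends only on $d$ and $\kappa$.

\begin{corollary}[One-Dimensional Slices]\label{cor:lines}
For all $\mu,\nu$ on $\M$,
\[
W_1(\mu,\nu)\le C\big(\sqrt D\,\sS_{1,1}(\mu,\nu)\big)^{1/d},\qquad W_1(\mu,\nu)\le C\,\sP_{1,1}(\mu,\nu)^{2/(d+2)}.
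\]
For $\mu$ on $\M$ and any $\nu$ on the unit ball, $W_1(\mu,\nu)\le C\sqrt D\,\sS_{1,1}(\mu,\nu)^{1/(d+1)}$.
\end{corollary}

The exponent $1/d$ equals the sharp exponent of~\cite{CFMW} for a flat $d$-dimensional ball.

\begin{corollary}[Minimum Sliced Distance Estimation]\label{cor:est}
Let $d\ge3$, and let $\hat\mu_n$ be the empirical distribution of $n$ independent samples from a distribution $\mu$ on $\M$. Let $\mathcal Q$ be any class of distributions on $\R^D$ with finite first moments. If $\hat\nu$ is a measurable minimizer of $\sS_{1,d+1}(\hat\mu_n,\cdot)$ over $\mathcal Q$, then
\[
\E\, W_1(\mu,\hat\nu)\le C\Big(\inf_{\nu\in\mathcal Q}W_1(\mu,\nu)+n^{-1/d}\Big).
\]
\end{corollary}

\subsection{Higher-order costs}

\begin{theorem}[Threshold $2d+1$]\label{thm:p}
For $1<p<\infty$, it holds that:
\begin{itemize}
\item \emph{Sufficiency:} Under Assumption~\ref{ass}, for every $\mu$ on $\M$ and every $\nu$ on $\R^D$ with a finite $p$-th moment,
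\[
W_p(\mu,\nu)\le C_{d,p}J^6\,\sG_{p,2d+1}(\mu,\nu).
\]
\item \emph{Necessity:} There is a union $\M$ of two disjoint $d$-spheres in $\R^{2d+1}$ for which the infimum of $\sP_{p,2d}(\mu,\nu)/W_p(\mu,\nu)$ over $\mu\ne\nu$ on $\M$ is $0$.
\end{itemize}
\end{theorem}

The proof is given in Section~\ref{sec:secant}. The counterexamples of Theorems~\ref{thm:one} and~\ref{thm:p} persist in every larger ambient dimension. Indeed, a rank-$k$ projection restricted to a subspace is a rank-$k$ projection of that subspace followed by a $1$-Lipschitz map.

\subsection{Finitely many projections}

In practice one may draw a few projections once and reuse them~\cite{NBC}. The distributions being compared can then depend on the projections, so the guarantee has to be uniform.

\begin{theorem}[Fixed Projections]\label{thm:finite}
It holds that:
\begin{itemize}
\item \emph{Sufficiency:} Under Assumption~\ref{ass}, let $\delta\in(0,1)$ and $m\ge C_d\log(2J/\delta)$. Let $G_1,\dots,G_m$ be independent Gaussian matrices with $d+1$ rows. With probability at least $1-\delta$, simultaneously for all $\mu,\nu$ on $\M$,
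\[
W_1(\mu,\nu)\le C_d\kappa^{4d+7}\,\frac1m\sum_{j=1}^mW_1(G_j\mu,G_j\nu).
\]
\item \emph{Necessity for $d=1$:} For any linear maps $A_1,\dots,A_m:\R^2\to\R$, the infimum of the ratio $\max_jW_1(A_j\mu,A_j\nu)/W_1(\mu,\nu)$ over $\mu\ne\nu$ on the unit circle is $0$.
\end{itemize}
\end{theorem}

The proof is given in Section~\ref{sec:secant}.

\section{Proof of Theorem~\ref{thm:both}}\label{sec:both}

By duality, we want to express a Lipschitz function on $\M$ as an average of Lipschitz functions of $Gx$. On one chart we can do this by inverting $G$. However, the resulting function is also nonzero on the parts of $\M$ that $G$ folds over the chart. For a single $G$, this unwanted term is as rough as the original function.

Lemma~\ref{lem:chart} shows that the \emph{Lipschitz constant} of its average is controlled by the \emph{supremum norm} of the original function. The term is therefore harmless for functions of small amplitude. Lemma~\ref{lem:coarse} reduces the problem to such functions. Both lemmas use condition (III) only with radius $4\rho$.

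\subsection{Functions of small amplitude}

Here $G$ is a Gaussian matrix with $d$ rows.

\begin{lemma}[Averaged Inversion on a Chart]\label{lem:chart}
Let $\varphi:\R^D\to\R$ be Lipschitz and vanish outside $B(z_\alpha,2\rho)$. There is a bounded measurable function $(A,y)\mapsto g_A(y)$ on $\R^{d\times D}\times\R^d$ with $\Lip(g_A)\le C_d\Lip(\varphi)$ for all $A$, such that $F(x)=\E\, g_G(Gx)$ satisfies
\[
\Lip\big((F-\varphi)|_{\M}\big)\le C_d\|\varphi\|_\infty/\rho .
\]
\end{lemma}

\begin{proof}
We drop the index $\alpha$.

\smallskip\noindent\emph{Step 1: A weight on projections.}
For $A\in\R^{d\times D}$ let
\[
s(A)=\inf\Big\{\frac{|A\Phi(u)-A\Phi(u')|}{|u-u'|}:\ u\ne u',\ |u|,|u'|<4\rho\Big\}.
\]
By~\eqref{eq:basic}, $s$ is $\sqrt2$-Lipschitz in the operator norm.

Let $T=\{\nabla\psi(u)e:|u|\le4\rho,\ |e|=1\}$ and $Z=\sup_{v\in T}|Gv|$. By (I), $T$ lies in the closed unit ball and $\cN(T,t)\le C_dt^{-2d}$. Lemma~\ref{lem:dudley} and Markov's inequality give $\Pr\{Z\le C_d\}\ge1/2$. The $d\times d$ Gaussian matrix $GE$ is independent of $Z$, because $T$ is orthogonal to the range of $E$. Since $s(G)\ge\sigma_{\min}(GE)-Z$, we get $\Pr\{s(G)\ge2\}\ge c_d$.

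Define
\[
w(A)=\frac{\min\{1,(s(A)-1)_+\}}{\E\min\{1,(s(G)-1)_+\}}.
\]
Then $\E\, w(G)=1$, $0\le w\le C_d$, and $w$ is $C_d$-Lipschitz in the operator norm. If $w(A)>0$, then $s(A)>1$.

\smallskip\noindent\emph{Step 2: Inversion.}
Set $g_A=0$ if $w(A)=0$. Otherwise $A\Phi$ is a $C^1$ diffeomorphism from $\{|u|<4\rho\}$ onto an open set $\Omega_A\subset\R^d$, and its inverse is $1$-Lipschitz. Set
\[
g_A(A\Phi(u))=w(A)\varphi(\Phi(u))\quad\text{for }|u|<4\rho,\qquad g_A=0\quad\text{outside }\Omega_A .
\]
Since $\varphi(\Phi(u))=0$ for $|u|\ge2\rho$, the function $g_A$ vanishes outside a compact subset of $\Omega_A$. It is therefore locally, and hence globally, Lipschitz with constant $\sqrt2\,w(A)\Lip(\varphi)$.

Every $x\in\M\cap B(z,4\rho)$ equals $\Phi(u)$ for some $|u|<4\rho$. For such $x$ we have $g_A(Ax)=w(A)\varphi(x)$, so
\begin{equation}\label{eq:near}
F=\varphi\quad\text{on }\M\cap B(z,4\rho).
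\end{equation}

\smallskip\noindent\emph{Step 3: A formula away from the chart.}
Let $\eta_\epsilon$ be a continuous probability density on $\R^d$ supported in $B(0,\epsilon)$. Put $H_u(A)=w(A)\,|\det(A\nabla\Phi(u))|$. A change of variables gives
\begin{equation}\label{eq:cov}
\int\eta_\epsilon(y-Ax)g_A(y)\dd y=\int_{|u|<2\rho}\varphi(\Phi(u))\,\eta_\epsilon\big(A(\Phi(u)-x)\big)H_u(A)\dd u .
\end{equation}
The left side is bounded by $C_d\|\varphi\|_\infty$ and tends to $g_A(Ax)$ as $\epsilon\to0$. The same identity holds with any point of $\R^d$ in place of $Ax$. Thus $g_A(y)$ is a pointwise limit of continuous functions of $(A,y)$, and is measurable.

Let $|x-z|\ge3\rho$ and $\varphi(\Phi(u))\ne0$. Then $v=\Phi(u)-x$ has $|v|\ge\rho$. Put $e=v/|v|$ and $Q_e=I-ee\T$. We have $G=GQ_e+(Ge)e\T$, where $Ge\sim N(0,I_d)$ is independent of $GQ_e$. Hence
\[
\E\big[\eta_\epsilon(Gv)H_u(G)\big]=\int\eta_\epsilon(y)\,\frac{e^{-|y|^2/(2|v|^2)}}{(2\pi)^{d/2}|v|^d}\;\E\, H_u\Big(GQ_e+\frac{y\,e\T}{|v|}\Big)\dd y .
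\]
By Step 1, for all $A,A'$,
\begin{equation}\label{eq:H}
\begin{aligned}
H_u(A)&\le C_d\|A\nabla\Phi(u)\|^d,\\
|H_u(A)-H_u(A')|&\le C_d\big(1+\|A\nabla\Phi(u)\|+\|A'\nabla\Phi(u)\|\big)^d\,\|A-A'\| .
\end{aligned}
\end{equation}
The entries of the $d\times d$ matrix $GQ_e\nabla\Phi(u)$ are centered Gaussians of variance at most $2$. Its norm therefore has $2d$-th moment at most $C_d$. So the factor multiplying $\eta_\epsilon(y)$ above is continuous in $y$, and for $|y|\le\rho$ it is bounded uniformly in $u$.

Take expectations in~\eqref{eq:cov} and let $\epsilon\to0$. Dominated convergence gives, for $|x-z|\ge3\rho$,
\begin{equation}\label{eq:KR}
F(x)=\int_{\{\varphi\circ\Phi\ne0\}}\varphi(\Phi(u))\,K_u(\Phi(u)-x)\dd u,\qquad K_u(v)=\frac{\E\, H_u(GQ_{v/|v|})}{(2\pi)^{d/2}|v|^d}.
\end{equation}
In this formula $x$ no longer appears inside $\varphi$.

\smallskip\noindent\emph{Step 4: Regularity of the kernel.}
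For unit vectors $e,e'$,
\[
\|GQ_e-GQ_{e'}\|\le|G(e-e')|+|Ge|\,|e-e'| ,
\]
and the right side has $L^2$ norm at most $2\sqrt d\,|e-e'|$. By~\eqref{eq:H} and the Cauchy--Schwarz inequality, the map $e\mapsto\E\, H_u(GQ_e)$ is bounded by $C_d$ and is $C_d$-Lipschitz. Thus, for $|v|,|v'|\ge\rho$,
\[
|K_u(v)|\le C_d\rho^{-d},\qquad |K_u(v)-K_u(v')|\le C_d\rho^{-d-1}|v-v'| .
\]
The domain of integration in~\eqref{eq:KR} has volume at most $C_d\rho^d$. So for $x,x'\notin B(z,3\rho)$,
\begin{equation}\label{eq:far}
|F(x)|\le C_d\|\varphi\|_\infty,\qquad |F(x)-F(x')|\le C_d\|\varphi\|_\infty|x-x'|/\rho .
\end{equation}

Finally, take $x,x'\in\M$. If both lie in $B(z,4\rho)$, use~\eqref{eq:near}. If both lie outside $B(z,3\rho)$, where $\varphi=0$, use the second bound in~\eqref{eq:far}. Otherwise one lies in $B(z,3\rho)$ and the other lies outside $B(z,4\rho)$. Then $|x-x'|\ge\rho$, and~\eqref{eq:near} together with the first bound in~\eqref{eq:far} applies.
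\end{proof}

Let $\mu,\nu$ be distributions on $\M$ and let $\varphi$ be any bounded Lipschitz function on $\R^D$. Take $\chi_\alpha$ from Lemma~\ref{lem:pou} for the balls $B(z_\alpha,\rho)$, and apply Lemma~\ref{lem:chart} to each $\chi_\alpha\varphi$. By Fubini's theorem and duality in $\R^d$, the resulting function $F_\alpha$ satisfies $\int F_\alpha\dd(\mu-\nu)\le C_d\Lip(\chi_\alpha\varphi)\,\sG_{1,d}(\mu,\nu)$. The integral of $\chi_\alpha\varphi-F_\alpha$ is at most its Lipschitz constant on $\M$ times $W_1(\mu,\nu)$. Summing over $\alpha$ gives
\begin{equation}\label{eq:key}
\int\varphi\dd(\mu-\nu)\le C_dJ\Big(\Lip(\varphi)+\frac{\|\varphi\|_\infty}{\rho}\Big)\sG_{1,d}(\mu,\nu)+C_d\kappa\|\varphi\|_\infty W_1(\mu,\nu).
\end{equation}

\subsection{Reduction to small amplitude}

The next lemma combines the usual expansion of a Gaussian kernel on a manifold~\cite{CL} with its random Fourier representation~\cite{RR}.

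\begin{lemma}[Smooth Approximation]\label{lem:coarse}
Let $f:\R^D\to[-1,1]$ be $1$-Lipschitz and $0<h\le\rho$. There is a function $f_h$ on $\R^D$ such that, with $L=C_dJh^{-d-1}$ and for all $\mu,\nu$ on $\M$,
\[
\sup_{\M}|f-f_h|\le C_d\kappa h,\qquad \Lip(f_h)\le L,\qquad \int f_h\dd(\mu-\nu)\le L\,\sG_{1,1}(\mu,\nu).
\]
\end{lemma}

\begin{proof}
Let $a_\alpha(u)=(\chi_\alpha f)(\Phi_\alpha(u))\det\big(\nabla\Phi_\alpha(u)\T\nabla\Phi_\alpha(u)\big)^{1/2}$. This function is bounded by $C_d$, is $(C_d/\rho)$-Lipschitz, and vanishes for $|u|\ge2\rho$. Set $f_h=\sum_\alpha f_{h,\alpha}$, where
\[
f_{h,\alpha}(x)=(2\pi h^2)^{-d/2}\int a_\alpha(u)\,e^{-|x-\Phi_\alpha(u)|^2/(2h^2)}\dd u .
\]
Thus $f_h$ is a signed mixture of Gaussian bumps with total weight at most $C_dJh^{-d}$. Each bump is $(1/h)$-Lipschitz. Also $e^{-|x-y|^2/(2h^2)}=\E\cos(\gamma\T(x-y)/h)$ for $\gamma\sim N(0,I_D)$, and the cosine is a $(1/h)$-Lipschitz function of $\gamma\T x$. This proves the last two claims.

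For the first claim, it suffices to show $|f_{h,\alpha}-\chi_\alpha f|\le C_dh/\rho$ on $\M$. If $x\notin B(z_\alpha,4\rho)$, then $\chi_\alpha(x)=0$ and
\[
|f_{h,\alpha}(x)|\le C_d(\rho/h)^de^{-2\rho^2/h^2}\le C_dh/\rho .
\]
Otherwise $x=\Phi_\alpha(u_0)$ for some $u_0$. With $\Gamma=\nabla\Phi_\alpha(u_0)$, we have
\[
(\chi_\alpha f)(x)=(2\pi h^2)^{-d/2}\int a_\alpha(u_0)\,e^{-|\Gamma v|^2/(2h^2)}\dd v .
\]
Both $|\Phi_\alpha(u_0+v)-x|$ and $|\Gamma v|$ lie in $[\,|v|,\sqrt2|v|\,]$, and they differ by at most $|v|^2/(2\rho)$. After the substitution $u=u_0+v$, the two integrands therefore differ by at most
\[
C_d\rho^{-1}\big(|v|+|v|^3/h^2\big)e^{-|v|^2/(2h^2)} .
\]
Integrating and multiplying by $(2\pi h^2)^{-d/2}$ gives $C_dh/\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:both}}

\begin{proof}[Proof of sufficiency]
Let $f$ be an optimal $1$-Lipschitz function for $W_1(\mu,\nu)$. After subtracting $f(0)$ and truncating, we may assume $|f|\le1$. Apply Lemma~\ref{lem:coarse} with $h=c_d\kappa^{-2}$.

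Let $\varphi$ be $f-f_h$ truncated at the levels $\pm\sup_{\M}|f-f_h|$. Then $f=f_h+\varphi$ on $\M$, $\Lip(\varphi)\le1+L$, and $\|\varphi\|_\infty\le C_d\kappa h$. Choose $c_d$ so small that $h\le\rho$, that $\|\varphi\|_\infty\le\rho$, and that the coefficient of $W_1$ in~\eqref{eq:key} is at most $1/2$. Then
\[
W_1(\mu,\nu)\le L\,\sG_{1,1}(\mu,\nu)+C_dJ(2+L)\,\sG_{1,d}(\mu,\nu)+\tfrac12W_1(\mu,\nu).
\]
Since $\sG_{1,1}\le\sG_{1,d}$, $L\le C_dJ\kappa^{2d+2}$ and $J\le\kappa$, the first bound follows.

For the second bound, let $\Pi$ be the orthogonal projection onto the span $\mathcal V$ of all the $z_\alpha$ and all the columns of the $E_\alpha$. Then $\dim\mathcal V\le J(d+1)$, and $|x-\Pi x|<\rho$ on $\M$ by (II). If $x\in\M$ and $|\Pi x-z_\alpha|<4\rho$, then $|x-z_\alpha|<5\rho$. So the maps $\Pi\Phi_\alpha(u)=z_\alpha+E_\alpha u+\Pi\psi_\alpha(u)$ form an atlas of $\Pi\M$ in $\mathcal V$, with radius $4\rho$ in (III). Hence the first bound applies to $\Pi\M$.

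Moreover, $|\Pi(x-y)|\ge|x-y|/2$ for $x,y\in\M$. If $|x-y|\ge4\rho$, this follows from $|\Pi(x-y)|\ge|x-y|-2\rho$. Otherwise $x=\Phi_\alpha(u)$ and $y=\Phi_\alpha(u')$ for a common $\alpha$, and $|\Pi(x-y)|\ge|u-u'|\ge|x-y|/\sqrt2$. Applying the first bound and Proposition~\ref{prop:basic} in $\mathcal V$, we conclude that
\[
W_1(\mu,\nu)\le2W_1(\Pi\mu,\Pi\nu)\le C_d\kappa^{2d+4}\sqrt{J(d+1)}\;\sP_{1,d}(\mu,\nu).\qedhere
\]
\end{proof}

\begin{proof}[Proof of necessity]
Here constants may depend on $\M$ and $D$. Place a grid of small spacing $h$ in the cube, pair up adjacent grid points, and apply $\Phi_\alpha$. This gives $n\ge ch^{-d}$ pairs $(x_i,y_i)$ in $\M$ with $|x_i-y_i|\le\sqrt2h$, such that all $2n$ points are $h$-separated.

Use independent random signs $\sigma_i$ to assign one point of each pair to $\mu$ and the other to $\nu$, each with mass $1/n$. Then $W_1(\mu,\nu)\ge h$ for every outcome, and
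\[
\sP_{1,k}(\mu,\nu)=\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_i\big(f(x_i)-f(y_i)\big),\qquad \mathcal F=\{g\circ U:\ \Lip(g)\le1,\ g(0)=0\}.
\]
Cover the Lipschitz functions on the unit ball of $\R^k$ and the matrices $U$ separately. This shows that $\mathcal F$ contains a $t$-net, for the supremum norm on the unit ball, of log-cardinality at most $Ct^{-k}$. Each summand is at most $\sqrt2h$ in absolute value. The maximal inequality for finitely many sub-Gaussian variables gives
\[
\E\,\sP_{1,k}(\mu,\nu)\le2t+Ch\sqrt{t^{-k}h^d}.
\]
Take $t=h^{1+1/(k+2)}$. Since $d\ge k+1$, the right side is at most $Ch^{1+1/(k+2)}=o(h)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:one}, \ref{thm:p} and~\ref{thm:finite}}\label{sec:secant}

\subsection{Directions that a projection must preserve}

For $X\subset\R^D$, define the set of directions from $X$ to $\M$ by
\[
S(X)=\Big\{\frac{y-x}{|y-x|}:\ x\in X,\ y\in\M,\ y\ne x\Big\}.
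\]

\begin{lemma}[Covering the Directions]\label{lem:dir}
For $0<t\le1$, it holds that:
\begin{enumerate}
\item[(a)] $\cN(S(\{x\}),t)\le C_dJt^{-d}$ for every $x\in\R^D$;
\item[(b)] $\cN(S(\M),t)\le C_dJ^2t^{-2d}$;
\item[(c)] $\cN\big(S(\M\cap B(x,2r)),t\big)\le C_dJt^{-d}$ for every $x\in\M$, where $r=(t/13)^2\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
We repeatedly use $\big|v/|v|-v'/|v'|\big|\le2|v-v'|/|v|$. For a chart $\Phi$, a unit vector $e\in\R^d$ and $0\le\ell\le4\rho$, put
\[
\Psi(u,e,\ell)=\int_0^1\nabla\Phi(u+s\ell e)\,e\dd s .
\]
Then $\Phi(u+\ell e)-\Phi(u)=\ell\,\Psi(u,e,\ell)$ and $1\le|\Psi|\le\sqrt2$. By (I), $\Psi$ is Lipschitz in $(u/\rho,e,\ell/\rho)$ with an absolute constant.

(a) Fix $\alpha$ and let $\M_\alpha=\{y\in\M:|y-z_\alpha|\le\rho\}$. Let $y_0=\Phi_\alpha(u_0)$ be a point of $\M_\alpha$ nearest to $x$, and write $y_0-x=b\,\xi$ with $b\ge0$ and $|\xi|=1$. Any $y\in\M_\alpha\setminus\{x\}$ equals $\Phi_\alpha(u_0+\ell e)$ with $\ell\le2\rho$, and
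\[
\frac{y-x}{\ell+b}=\lambda\Psi(u_0,e,\ell)+(1-\lambda)\xi,\qquad\lambda=\frac{\ell}{\ell+b}.
\]
This vector has norm at least $1/3$, because $b\le|y-x|$ and $\ell\le|y-y_0|\le2|y-x|$. So the direction of $y-x$ is Lipschitz in $(\lambda,\ell/\rho,e)$ with an absolute constant. The pair $(\lambda,\ell/\rho)$ lies on a monotone curve of length at most $3$, and $e$ lies on a $(d-1)$-dimensional sphere. Hence $C_dt^{-d}$ balls suffice for each $\alpha$.

(b) A pair with $|x-y|<\rho$ lies in one chart. Its direction is $\Psi/|\Psi|$, evaluated at some $(u,e,\ell)$ with $|u|,\ell\le\rho$. This is a family with $2d$ parameters, so $C_dJt^{-2d}$ balls cover these directions. On pairs with $|x-y|\ge\rho$, the direction is $(C/\rho)$-Lipschitz in $(x,y)$. By~\eqref{eq:basic}, $C_dJ^2t^{-2d}$ balls cover those.

(c) Put $\epsilon=t/13$. Let $x'\in\M\cap B(x,2r)$ and $y\in\M\setminus\{x'\}$. If $|y-x'|\ge4\epsilon\rho$, then $y\ne x$, and the direction of $y-x'$ is within $\epsilon$ of $S(\{x\})$.

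Otherwise $x'$ and $y$ are both within $6\epsilon\rho$ of $x$. The three points then lie in one chart, say with $x=\Phi(u_0)$. The vector $\Psi$ associated with the pair $(x',y)$ is within $6\epsilon$ of $\nabla\Phi(u_0)e$. So its direction is within $12\epsilon$ of the unit sphere of the range of $\nabla\Phi(u_0)$. Now cover this sphere and $S(\{x\})$ at scale $\epsilon$.
\end{proof}

\begin{lemma}[Avoiding the Kernel]\label{lem:small}
For each integer $q\ge1$ there is $c_q\in(0,1)$ with the following property. Let $\Lambda\ge2$ and $\epsilon=c_q\Lambda^{-2}$. Let $S$ be a set of unit vectors with $\cN(S,\epsilon)\le\Lambda\epsilon^{-q}$, and with $\cN(S,t)\le(\Lambda t^{-q})^2$ for all $0<t\le1$. If $G$ is a Gaussian matrix with $q+1$ rows, then
\[
\Pr\Big\{\inf_{v\in S}|Gv|\ge\epsilon\Big\}\ge\frac12 .
\]
\end{lemma}

\begin{proof}
Partition $S$ into at most $\Lambda\epsilon^{-q}$ sets $S_i$ of diameter at most $2\epsilon$, and pick $v_i\in S_i$. Let $b=C_q\epsilon\sqrt{\log(\Lambda/\epsilon)}\ge\epsilon$. Apply Lemma~\ref{lem:dudley} to each $S_i-v_i$ and take a union bound. For $C_q$ large, with probability at least $3/4$ we have $|G(v-v_i)|\le b$ for all $i$ and all $v\in S_i$.

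Each $Gv_i$ is standard Gaussian in $\R^{q+1}$, so
\[
\Pr\Big\{\min_i|Gv_i|\le2b\Big\}\le\Lambda\epsilon^{-q}(2b)^{q+1}\le C_q'\,c_q\Lambda^{-1}\big(\log(\Lambda^3/c_q)\big)^{(q+1)/2}.
\]
For $c_q$ small, this is at most $1/4$ for all $\Lambda\ge2$. Outside the two bad events, $|Gv|\ge b$ on $S$.
\end{proof}

\begin{lemma}[Removing One Support Condition]\label{lem:transfer}
Let $k\ge d+1$ and $K\ge1$. Suppose $W_p\le K\sG_{p,k}$ for all pairs of distributions on $\M$. Then $W_p(\mu,\nu)\le C_{d,k,p}J^2K\,\sG_{p,k}(\mu,\nu)$ whenever $\mu$ is on $\M$ and $\nu$ has a finite $p$-th moment.
\end{lemma}

\begin{proof}
Fix $x\notin\M$. By Lemma~\ref{lem:dir}(a) and Lemma~\ref{lem:small} with $q=d$, applied to the first $d+1$ rows of $G$,
\[
\Pr\big\{\dist(Gx,G\M)\ge c_dJ^{-2}\dist(x,\M)\big\}\ge1/2 .
\]
Since $G\mu$ is supported on $G\M$, we have $W_p^p(G\mu,G\nu)\ge\int\dist(Gx,G\M)^p\dd\nu(x)$. Let $\bar\nu$ be the image of $\nu$ under a Borel nearest-point map onto $\M$. Taking expectations gives
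\[
W_p(\nu,\bar\nu)\le\Big(\int\dist(x,\M)^p\dd\nu\Big)^{1/p}\le C_dJ^2\,\sG_{p,k}(\mu,\nu).
\]
On the other hand, the triangle inequality and Proposition~\ref{prop:basic} give
\[
W_p(\mu,\nu)\le K\sG_{p,k}(\mu,\bar\nu)+W_p(\bar\nu,\nu)\le K\sG_{p,k}(\mu,\nu)+\big(C_p\sqrt kK+1\big)W_p(\bar\nu,\nu).
\]
Combining the last two displays proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:both}, the inequality $\sG_{1,d}\le\sG_{1,d+1}$, and Lemma~\ref{lem:transfer}.

For necessity, let $X\sim\mu$, let $\sigma$ be an independent random sign, and let $\nu$ be the law of $(1+\epsilon\sigma)X$, where $0<\epsilon<1$. Then $W_1(\mu,\nu)=\epsilon$. For every $U$ with $d$ rows, $UX$ is rotation invariant in $\R^d$. Its norm $R$ has a density $\pi_R$ that does not depend on $U$. Coupling along rays bounds $W_1(U\mu,U\nu)$ by the distance between the laws of $R$ and $(1+\epsilon\sigma)R$.

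Put $\zeta(r)=r\pi_R(r)$ and $\zeta_s(r)=\zeta(r/s)/s$. For any $1$-Lipschitz $g:\R\to\R$,
\begin{align*}
\E\, g((1+\epsilon\sigma)R)-\E\, g(R)&=\frac12\int_0^\epsilon\E\big[Rg'((1+t)R)-Rg'((1-t)R)\big]\dd t\\
&\le\frac12\int_0^\epsilon\|\zeta_{1+t}-\zeta_{1-t}\|_{L^1}\dd t .
\end{align*}
Dilation is continuous in $L^1$, so the right side is $o(\epsilon)$. Hence $\sP_{1,d}(\mu,\nu)=o(\epsilon)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:p}}

\begin{proof}[Proof of sufficiency]
Apply Lemma~\ref{lem:dir}(b) and Lemma~\ref{lem:small} with $q=2d$. With probability at least $1/2$, we have $|G(x-y)|\ge c_dJ^{-4}|x-y|$ for all $x,y\in\M$. Hence $W_p\le C_dJ^4\sG_{p,2d+1}$ for distributions on $\M$. Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\begin{proof}[Proof of necessity]
In $\R^d\times\R\times\R^d$, let $\M$ be the union of the disjoint spheres
\[
\Sigma_1=\{(u,t,0):|u|^2+t^2=1\},\qquad\Sigma_2=\{(0,t,v):(t-1)^2+|v|^2=1\}.
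\]

\smallskip\noindent\emph{Step 1: Every projection has a crossing.}
Let $U$ have $2d$ rows, and let $(a,b,c)$ span its kernel. We find $x\in\Sigma_1$ and $y\in\Sigma_2$ with $Ux=Uy$. If $a=c=0$, take $x=(0,1,0)$ and $y=0$.

Otherwise normalize so that $\max\{|a|,|c|\}=1$. For $\theta\in[0,\pi]$, set
\[
x=(a\sin\theta,\ s_1,\ 0),\qquad y=(0,\ 1-s_2,\ -c\sin\theta),
\]
where $s_1^2=1-|a|^2\sin^2\theta$ and $s_2^2=1-|c|^2\sin^2\theta$. At least one of these two squares is identically $\cos^2\theta$. For one such square take the root $\cos\theta$, and for the other square take the nonnegative root. The continuous function $s_1+s_2-1-b\sin\theta$ equals $1$ at $\theta=0$ and $-1$ at $\theta=\pi$. At one of its zeros, $x-y=(a,b,c)\sin\theta$.

\smallskip\noindent\emph{Step 2: Gathering mass at a point is cheap.}
Let $\omega$ be uniform on a unit $d$-sphere and let $x$ be a point of that sphere. We claim that
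\begin{equation}\label{eq:gather}
W_p^p\big(\omega,(1-t)\omega+t\delta_x\big)=o(t)\qquad(t\to0).
\end{equation}
By symmetry, the left side does not depend on $x$.

Let $Q:[0,1]\to[0,\pi]$ be the quantile function of the geodesic distance to $x$. Move each point at distance $Q(s)$ along its meridian to distance $Q\big((s-t)_+/(1-t)\big)$. This pushes $\omega$ to $(1-t)\omega+t\delta_x$. The quantile level decreases by at most $t$, and $Q$ is uniformly continuous, so the largest displacement is $o(1)$. All points move toward $x$, so the mean geodesic displacement is $t\pi/2$. As $p>1$, this proves~\eqref{eq:gather}.

\smallskip\noindent\emph{Step 3: The two distributions.}
Let $\omega_i$ be uniform on $\Sigma_i$, and set
\[
\mu=\tfrac12\omega_1+\tfrac12\omega_2,\qquad\nu=(\tfrac12+\epsilon)\omega_1+(\tfrac12-\epsilon)\omega_2 .
\]
Any coupling moves mass at least $\epsilon$ between the spheres, so $W_p(\mu,\nu)\ge\dist(\Sigma_1,\Sigma_2)\,\epsilon^{1/p}$.

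Given $U$, take $x,y$ from Step 1 and define
\[
\mu'=\tfrac12\omega_1+(\tfrac12-\epsilon)\omega_2+\epsilon\delta_y,\qquad\nu'=\tfrac12\omega_1+(\tfrac12-\epsilon)\omega_2+\epsilon\delta_x .
\]
Then $U\mu'=U\nu'$. Applying~\eqref{eq:gather} on $\Sigma_2$ and on $\Sigma_1$ gives
\[
W_p(U\mu,U\nu)\le W_p(\mu,\mu')+W_p(\nu',\nu)=o(\epsilon^{1/p}),
\]
uniformly in $U$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

\begin{proof}[Proof of sufficiency]
Let $\Lambda=C_dJ$, with $C_d\ge2$ at least as large as the constants in Lemma~\ref{lem:dir}. Let $\epsilon=c_dJ^{-2}$ be the value given by Lemma~\ref{lem:small} for $q=d$, and let $r=(\epsilon/13)^2\rho$. By~\eqref{eq:basic}, $\M$ is covered by balls $B(x_a,r)$, $a=1,\dots,L$, with $x_a\in\M$ and $L\le C_dJ^{4d+1}$.

Call $G_j$ \emph{good for $a$} if
\[
|G_j(x-y)|\ge\epsilon|x-y|\qquad\text{for all }x\in\M\cap B(x_a,2r)\text{ and }y\in\M .
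\]
By Lemma~\ref{lem:dir}(b),(c) and Lemma~\ref{lem:small}, this event has probability at least $1/2$. By Hoeffding's inequality and a union bound, with probability at least $1-Le^{-m/8}\ge1-\delta$, every $a$ has at least $m/4$ good matrices. We work on this event.

Let $f$ be an optimal $1$-Lipschitz function for $W_1(\mu,\nu)$ with $|f|\le1$. Take $\chi_a$ from Lemma~\ref{lem:pou} for the balls $B(x_a,r)$. Then $\chi_af$ is $(3/r)$-Lipschitz and vanishes outside $B(x_a,2r)$. If $G_j$ is good for $a$, it follows that
\[
|(\chi_af)(x)-(\chi_af)(y)|\le\frac{3}{r\epsilon}\,|G_jx-G_jy|\qquad\text{for all }x,y\in\M .
\]
So on $\M$, $\chi_af$ is a $3/(r\epsilon)$-Lipschitz function of $G_jx$. Consequently $\int\chi_af\dd(\mu-\nu)\le\frac3{r\epsilon}W_1(G_j\mu,G_j\nu)$. Average over the good $j$ and sum over $a$. This gives the claim with constant $12L/(r\epsilon)\le C_d\kappa^{4d+7}$.
\end{proof}

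\begin{proof}[Proof of necessity]
Write $A_j=|A_j|(\cos\theta_j,\sin\theta_j)$. Let $\mu$ be uniform on the circle, and let $\nu$ have density $1+\sin n\theta$ with respect to $\mu$. The function $n^{-1}\sin n\theta$ is $(\pi/2)$-Lipschitz for the Euclidean distance, so $W_1(\mu,\nu)\ge1/(\pi n)$.

For any $1$-Lipschitz $g:\R\to\R$, symmetry about $\theta_j$ and integration by parts give
\[
\int g(A_jx)\dd(\nu-\mu)=\frac{\sin n\theta_j}{2\pi}\int_0^{2\pi}g(|A_j|\cos t)\cos nt\dd t\le\frac{|A_j|\,|\sin n\theta_j|}{n}.
\]
By Dirichlet's simultaneous approximation theorem, $\max_j|\sin n\theta_j|$ is arbitrarily small for suitable integers $n\ge1$.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:lines} and~\ref{cor:est}}\label{sec:cor}

We use the following known Euclidean bounds.

\begin{lemma}[Euclidean Comparisons~\cite{CFMW,BoG}]\label{lem:euc}
For distributions supported in a ball of radius $R$ in $\R^k$,
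\[
W_1\le C_kR^{1-1/k}\,\sS_{1,1}^{1/k},\qquad W_1\le C_kR^{k/(k+2)}\,\sP_{1,1}^{2/(k+2)} .
\]
\end{lemma}

\begin{proof}[Proof of Corollary~\ref{cor:lines}]
Let $G$ have $d$ rows and put $R_G=\sup_{x\in\M}|Gx|$. By~\eqref{eq:basic} and Lemma~\ref{lem:dudley}, $\E R_G\le C$. Lemma~\ref{lem:euc} and H\"older's inequality give
\[
\sG_{1,d}(\mu,\nu)\le C_d(\E R_G)^{1-1/d}\big(\E\,\sS_{1,1}(G\mu,G\nu)\big)^{1/d}.
\]
For a unit vector $\theta\in\R^d$, the row $\theta\T G$ is standard Gaussian. Hence
\[
\E\,\sS_{1,1}(G\mu,G\nu)=\sG_{1,1}(\mu,\nu)\le C\sqrt D\,\sS_{1,1}(\mu,\nu),
\]
and Theorem~\ref{thm:both} gives the first bound.

For the second bound, apply Lemma~\ref{lem:euc} to $U\mu$ and $U\nu$, where $U$ has $d$ rows. Since $\sP_{1,1}(U\mu,U\nu)\le\sP_{1,1}(\mu,\nu)$, we get $\sP_{1,d}\le C_d\sP_{1,1}^{2/(d+2)}$, and Theorem~\ref{thm:both} applies again.

For the third bound, let $U$ have $d+1$ rows. The row $\theta\T U$ is uniform on the sphere for each unit vector $\theta$. So Lemma~\ref{lem:euc} and Jensen's inequality give $\sS_{1,d+1}\le C_d\sS_{1,1}^{1/(d+1)}$. Now use Theorem~\ref{thm:one} and Proposition~\ref{prop:basic}.
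\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:est}]
The distribution $\hat\mu_n$ is supported on $\M$. For any $\nu\in\mathcal Q$, Theorem~\ref{thm:one} and Proposition~\ref{prop:basic} give
\[
W_1(\hat\mu_n,\hat\nu)\le C\sqrt D\,\sS_{1,d+1}(\hat\mu_n,\hat\nu)\le C\sqrt D\,\sS_{1,d+1}(\hat\mu_n,\nu)\le C\,W_1(\hat\mu_n,\nu).
\]
On a bounded set with covering numbers at most $Ct^{-d}$ for $0<t\le1$, where $d\ge3$, one has $\E\, W_1(\mu,\hat\mu_n)\le Cn^{-1/d}$~\cite{BLG}. The triangle inequality completes the proof.
\end{proof}

\section{Conclusion and Further Questions}\label{sec:end}

We determined the projection dimension at which sliced distances become equivalent to the Wasserstein distance on $d$-dimensional manifolds. It is $d$ for $W_1$ when both distributions lie on the manifold, $d+1$ when only one does, and $2d+1$ for $W_p$ with $p>1$. In particular, preserving the $1$-Wasserstein distance does not require a projection that embeds the data.

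\paragraph{Remaining Gaps}
We have not optimized the powers of $\kappa$. For one-dimensional slices with only one distribution on $\M$, we proved the exponent $1/(d+1)$ and do not know whether it is optimal. We also do not know whether finitely many $d$-dimensional projections can always replace the average in Theorem~\ref{thm:both} when $d\ge2$. Theorem~\ref{thm:finite} rules this out only for $d=1$.

\end{document}
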